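\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{Z}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}
\newcommand{\frc}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}

\title{On the Optimal Cost of a Class of LQG Teams:\\ Zero-Delay Strategies Within a Constant Factor\\ of the Cut-Set Bound}
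\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the optimal cost of a class of sequential LQG teams with non-classical information and any number of agents. Independent Gaussian sources are observed directly by some agents and estimated by others. The agents interact through an arbitrary linear network with independent Gaussian noises, and they may share observations in any causal pattern. The cost is control energy plus mean-square estimation error. We assume either that all estimates are based on the same observations, or that every agent who observes one source observes all of them. We prove that the optimal cost is within a factor $e^{O(n)}$ of the value of an explicit convex program. Here $n$ counts the sources, scalar actions and scalar observations. The factor does not depend on the gains, the covariances or the source dimensions. Hence coding over arbitrarily many copies of such a team improves on zero-delay strategies by a bounded factor. Under power constraints the exponential dependence on $n$ is unavoidable. For the multidimensional Gaussian test channel, the optimal cost is within an absolute constant factor of Shannon's bound in all dimensions. The constants are large and are not optimized.
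\end{abstract}

\section{Introduction}
In a stochastic team, several agents with different information minimize one expected cost. The information structure is non-classical when an action influences the observation of an agent who does not know the data behind that action. Actions then double as signals, and linear strategies need not be optimal even for linear-quadratic-Gaussian (LQG) data \cite{wit68}. Gupta, Y\"uksel, Ba\c{s}ar and Langbort \cite{gybl} proved that optimal strategies nevertheless exist in a wide class of LQG teams. Their examples include the multidimensional Gaussian test channel and the Gaussian relay channel. Their argument does not estimate the optimal cost, and they closed by asking for approximately optimal policies and explicit solutions.

In these examples the standard lower bound on the cost comes from information theory. It is approached by coding over many independent copies of the problem. A team has only one copy. It attains the bound under special matching conditions \cite{bansal,grv}, and otherwise the bound gives no immediate indication of what the team can achieve.

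In this paper we show that the bound has the right order, uniformly in the parameters, for two classes of teams on arbitrary acyclic Gaussian networks. In a \emph{fusion team}, independent sources observed at different places are estimated at one place. In a \emph{broadcast team}, independent sources observed together are estimated at different places. In both, the cost is control energy plus estimation error. Let $J_T^*$ be the optimal cost per copy when $T$ copies are handled jointly, and let $V$ be the value of the convex cut-set program \eqref{eq:V}. Theorem \ref{thm:main} states that
\begin{equation}\label{eq:intro}
e^{-n}\,V\;\le\;J_T^*\;\le\;J_1^*\;\le\;c_0\,e^{62n}\,V\qquad\text{for all }T\ge1 .
\end{equation}
Here $c_0$ is an absolute constant, and $n$ is the total number of sources, scalar actions and scalar observations. A corresponding statement holds under power constraints, with no increase in power. For the vector test channel the factor can be made independent of all dimensions (Theorem \ref{thm:relay}).

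The difficulty is already visible when one scalar is sent over two channels. At rate $R$ the target distortion is $e^{-2R}$, so a gross error must have probability of that order. Protecting every signal point to this level costs a number of nats of order $\log R$, which is unbounded. We let errors occur often and arrange that they are small. In a network this must be done although the relays scramble the signals and do not decode them.

\subsection{Previous Work}
The existence theory of \cite{gybl} was refined in \cite{saldi,yuksel20}, and quantized policies were shown to be asymptotically optimal in \cite{syl}. For the scalar counterexample of Witsenhausen, recent work determines when affine strategies are optimal \cite{luli} and shows that the optimal controller otherwise has no closed form \cite{noclosed}. The closest precedent for \eqref{eq:intro} in team theory is due to Grover, Park and Sahai \cite{gps}, who determine the optimal cost of Witsenhausen's problem within a constant factor. That problem lies outside our class.

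For the Gaussian test channel with mismatched dimensions, nonlinear maps go back to Shannon \cite{shannon}, and the best linear strategies are known \cite{lee}. Digit-interleaving and layered schemes approach or attain the optimal exponent of the distortion in the signal-to-noise ratio \cite{santhi,taher,kleiner}. The scheme of \cite{kleiner}, which like ours is designed for a known signal-to-noise ratio, loses a power of the logarithm of that ratio. Lower bounds for codes of finite dimension are given in \cite{ingber}. To our knowledge, a bounded loss had not been proved even for one scalar source and two channels. In relay chains, nonlinear strategies can beat linear ones \cite{lipsa}.

For long block codes, Avestimehr, Diggavi and Tse \cite{adt} showed that the cut-set bound of a Gaussian relay network is achievable within a gap that does not depend on the gains. A gap linear in the size of the network, with several sources, was obtained in \cite{nnc}, and a version with lattice codes in \cite{ozgur}. Broadcast networks are treated in \cite{kannan,ddf}. One-shot coding theorems for networks \cite{liuli} bound the probability of error, which by itself does not control the mean-square error to the accuracy needed here. Our result is a counterpart of the constant-gap theorems at block length one.

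Several ideas are borrowed. Quantizing at the noise level, mapping at random, and sorting collisions by cuts are from \cite{adt}. Modulo-linear relay maps appear in \cite{sawtooth}. The proof of Lemma \ref{lem:order} uses ball growing \cite{awerbuch}. The extraction of large hierarchically clustered subsets of a metric space is studied in \cite{mendel}, and such subsets are used in \cite{kmz} to map metric spaces onto cubes. What connects these ideas here is the following observation. With modulo-linear relays, the errors of the whole network are measured by a pseudometric whose balls grow polynomially, at a rate that does not depend on the gains.

\subsection{Outline of the paper}
Section \ref{sec:form} formulates the problem, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:link} introduces link schemes and shows how they carry Gaussian sources. Section \ref{sec:construct} constructs link schemes for fusion and broadcast teams. The main theorem is in Section \ref{sec:main}. Section \ref{sec:examples} returns to the examples of \cite{gybl}, and Section \ref{sec:conc} concludes. The longer auxiliary proofs are in the appendices.

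\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $\A_m=\{0,\dots,m-1\}$ and $\T=\R/\Z$. Logarithms are natural. The Euclidean, $\ell_1$ and $\ell_\infty$ norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. The $L^r$ norm of a random variable is $\|\cdot\|_r$, and $\#$ denotes cardinality. We put $\rnd{y}=\lfloor y+\frac12\rfloor$ and $\frc{y}=y-\rnd{y}\in[-\frac12,\frac12)$, applied to vectors coordinatewise. Sets used as subscripts select subvectors and submatrices. An empty determinant equals $1$, as does the volume of $\R^0$. Balls are closed.

\section{Problem Formulation}\label{sec:form}
Let $L,N,p\ge1$ and put
\[
n=L+N+p .
\]
The \emph{sources} $X_1,\dots,X_L$ are independent zero-mean Gaussian vectors with non-zero covariances and arbitrary finite dimensions. Agent $j\in[N]$ chooses a scalar action $U_j$. The vector of \emph{observations} is
\begin{equation}\label{eq:Y}
Y=HU+W\in\R^p ,
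\end{equation}
where $H$ is a real $p\times N$ matrix and $W$ is a standard Gaussian vector independent of the sources.

\subsection{Information Structures and Strategies}
Agent $j$ is given sets $A_j\subset[L]$ and $S_j\subset[p]$. For each $l\in[L]$ there is an \emph{estimator}, who is given a set $E_l\subset[p]$. A strategy profile consists of Borel maps
\[
U_j=\gamma_j(X_{A_j},Y_{S_j}),\qquad \hat X_l=\delta_l(Y_{E_l}).
\]
The sets may overlap in any way. The following assumption is in force throughout.

\begin{assumption}\label{as:seq}
If $s\in S_j$ and $H_{si}\neq0$, then $i<j$.
\end{assumption}

Thus the team is sequential, and every profile determines $U$ and $Y$ uniquely.

\begin{definition}\label{def:types}
The team is a \emph{fusion team} if $E_1=\dots=E_L$. It is a \emph{broadcast team} if each $A_j$ is either $\emptyset$ or $[L]$.
\end{definition}

A team with one source is of both kinds.

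\subsection{Expected Cost of the Team}
The expected cost is
\begin{equation}\label{eq:J}
J=\sum_{j=1}^N\E\,U_j^2+\sum_{l=1}^L\E|X_l-\hat X_l|^2 .
\end{equation}
In the \emph{$T$-copy team}, the primitive variables are replaced by $T$ independent copies and \eqref{eq:Y} holds in each copy. Every agent and estimator sees all $T$ copies of its data before acting. Powers, distortions and cost are averaged over the copies. We denote the infimum of the cost by $J_T^*$. Repeating a strategy gives $J_T^*\le J_1^*$.

\begin{remark}
Scalar actions and unit weights are only a normalization. A vector action with a positive definite weight becomes, after a linear change of variables, several agents with the same information. Vector observations with independent non-degenerate noises are whitened, and a weight on an estimation error is absorbed into the source. A finite-horizon system with feedback and recall of observations is covered by treating each time step as a new set of agents. The substantive restrictions are that the sources are independent, that they enter $Y$ only through the actions, and that the cost has the form \eqref{eq:J}.
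\end{remark}

\subsection{The Cut-Set Program}
If a Gaussian source has non-zero covariance eigenvalues $\sigma_i^2$, its distortion-rate function \cite{cover} is
\[
D(R)=\min\Big\{\sum_i\sigma_i^2e^{-2r_i}:\ r_i\ge0,\ \sum_ir_i\le R\Big\},\qquad R\ge0 .
\]
It is convex and decreasing on $[0,\infty)$. We put $D(R)=D(0)$ for $R<0$. Replacing each $r_i$ by $(r_i-\kappa)^+$ shows that
\begin{equation}\label{eq:shift}
D(R-\kappa)\le e^{2\kappa}D(R),\qquad\kappa\ge0 .
\end{equation}
We write $D_l$ for the distortion-rate function of $X_l$.

\begin{definition}
A \emph{cut} is a pair $(\Lambda,S)$ with $\emptyset\ne\Lambda\subset[L]$ and $\bigcup_{l\in\Lambda}E_l\subset S\subset[p]$. Its set of \emph{active agents} is
\[
\Omega=\Omega(\Lambda,S)=\{j:\ A_j\cap\Lambda\neq\emptyset\ \text{ or }\ S_j\not\subset S\}.
\]
For powers $P\in[0,\infty)^N$ let $G=H\,\mathrm{diag}(\sqrt{P_1},\dots,\sqrt{P_N})$. The \emph{value} of the cut is
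\[
C_P(\Lambda,S)=\tfrac12\log\det\big(I+G_{S\Omega}G_{S\Omega}^\tp\big).
\]
The region $\mathcal R(P)$ consists of all $R\in[0,\infty)^L$ such that $\sum_{l\in\Lambda}R_l\le C_P(\Lambda,S)$ for every cut.
\end{definition}

The cut-set program is
\begin{equation}\label{eq:V}
V=\min\Big\{\sum_jP_j+\sum_lD_l(R_l):\ P\in[0,\infty)^N,\ R\in\mathcal R(P)\Big\}.
\end{equation}
It is convex because each cut value is concave in $P$. The minimum is attained because $\mathcal R(P)$ is bounded when $P$ is bounded.

\subsection{Solution Approach}
The lower bound in \eqref{eq:intro} is a cut-set argument. The upper bound has three steps.
\begin{enumerate}
\item The network is made to carry integer messages at rates close to the cut-set bound. The messages are received with errors, which are small in a pseudometric of polynomial growth.
\item A large subset of the messages is numbered so that a small error in the pseudometric causes a small error in the number.
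\item Each source is quantized along a path, so that a small error in the number causes a small error in the estimate.
\end{enumerate}

\section{A Lower Bound on the Cost}\label{sec:lower}
This section does not use Definition \ref{def:types}. The argument is standard. The term $N/2$ allows for correlation among the actions, and between the actions and the noise.

\begin{theorem}\label{thm:lower}
Suppose that a profile of the $T$-copy team has finite average powers $P_1,\dots,P_N$ and average distortions $d_1,\dots,d_L$. Then there is $R\in\mathcal R(P)$ such that
\[
d_l\ge D_l(R_l+N/2)\ge e^{-N}D_l(R_l),\qquad l\in[L].
\]
In particular, $J_T^*\ge e^{-N}V$.
\end{theorem}

\begin{proof}
Write $U_j=\sqrt{P_j}\,v_j$ with $\E|v_j|^2\le T$, and let $r_l=I(X_l;\hat X_l)/T$. By the converse to the rate-distortion theorem, $d_l\ge D_l(r_l)$. Fix a cut, and define $\tilde Y=G_{S\Omega}v_\Omega+W_S$ in each copy.

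\emph{Step 1.} An agent $j\notin\Omega$ sees only coordinates of $(X_{\Lambda^c},Y_S)$. For $s\in S_j$,
\[
Y_s=\tilde Y_s+\sum_{i\notin\Omega,\ i<j}H_{si}U_i .
\]
By induction on $j$, the actions of these agents are functions of $(X_{\Lambda^c},\tilde Y)$. Hence so are $Y_S$ and $\hat X_\Lambda$. Independence of the sources gives
\[
T\sum_{l\in\Lambda}r_l\le I(X_\Lambda;\hat X_\Lambda)\le I(X_\Lambda;\tilde Y\mid X_{\Lambda^c})\le I(X,W_{S^c};\tilde Y).
\]

\emph{Step 2.} Order the observations by $\max\{i:H_{si}\ne0\}$, with $\max\emptyset=0$. Given $(X,W_{S^c})$, Assumption \ref{as:seq} shows that $\tilde Y_s-W_s$ is a function of the preceding coordinates of $W_S$. These determine, and are determined by, the preceding coordinates of $\tilde Y$. The chain rule for differential entropy therefore gives
\[
h(\tilde Y\mid X,W_{S^c})=\tfrac12\,T\,\#S\,\log(2\pi e).
\]

\emph{Step 3.} Let $K=I+G_{S\Omega}G_{S\Omega}^\tp$. The matrix $K^{-1/2}[\,G_{S\Omega}\ \ I\,]$ has orthonormal rows. Summing over the copies, we get $\E|K^{-1/2}\tilde Y|^2\le T(N+\#S)$. Comparison with the Gaussian density of covariance $K$ yields
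\[
h(\tilde Y)\le\tfrac T2\big(\#S\,\log(2\pi)+\log\det K+N+\#S\big).
\]
Hence $\sum_{l\in\Lambda}r_l\le C_P(\Lambda,S)+N/2$ for every cut. The rates $R_l=(r_l-N/2)^+$ then lie in $\mathcal R(P)$, and \eqref{eq:shift} completes the proof.
\end{proof}

\section{Link Schemes}\label{sec:link}
We measure the size of the noise by
\[
\omega=1+|W|_1/n .
\]
We say that a pseudometric space has \emph{growth $n$} if, for every $r\ge1$, each ball of radius $r$ contains at most $(17r)^n$ points.

\begin{definition}\label{def:link}
A \emph{link scheme} with powers $P$ and sizes $M_1,\dots,M_L$ consists of Borel rules
\[
U_j=\bar\gamma_j(a_{A_j},Y_{S_j})\in\big[-\sqrt{P_j},\sqrt{P_j}\,\big],\qquad \hat a_l=\bar\delta_l(Y_{E_l})\in\A_{M_l},
\]
and pseudometrics $\rho_l$ of growth $n$ on $\A_{M_l}$. They are required to satisfy
\[
\rho_l(a_l,\hat a_l)\le2\omega
\]
for every $l$, every message vector $a\in\prod_l\A_{M_l}$ and every value of $W$.
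\end{definition}

\subsection{Auxiliary Results}
The first lemma concerns only metric spaces.

\begin{lemma}\label{lem:order}
A pseudometric space of growth $n$ with $M$ points contains distinct points $\xi_0,\dots,\xi_{M'-1}$, with $M'\ge e^{-n}M$, such that for every $r\ge1$,
\[
\rho(\xi_t,\xi_{t'})\le r\quad\Longrightarrow\quad|t-t'|\le(10r)^{4n}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:order}.
\end{proof}

The second lemma provides a quantizer that tolerates errors in its index. Its constant does not depend on the dimension.

\begin{lemma}\label{lem:source}
Let $X$ be a zero-mean Gaussian vector with non-zero covariance and distortion-rate function $D$, and let $m\ge1$ be an integer. There are a Borel map $\phi$ into $\A_m$, points $\psi(0),\dots,\psi(m-1)$ and a Borel function $Z\ge0$ such that
\[
|x-\psi(t)|\le Z(x)\,\big(1+|t-\phi(x)|\big)^3\qquad\text{for all $x$ and all }t\in\A_m,
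\]
and $\E Z(X)^2\le c_1D(\log m)$, where $c_1=1.2\cdot10^8$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:source}.
\end{proof}

\subsection{Transmission of Indices}
A link scheme delivers indices whose errors have a bounded sixth moment, however many indices there are.

\begin{proposition}\label{prop:index}
Given a link scheme, there are integers $m_l\ge e^{-29n}M_l$ and maps $f_l:\A_{m_l}\to\A_{M_l}$ and $g_l:\A_{M_l}\to\A_{m_l}$ with the following property. If the messages are $a_l=f_l(i_l)$, then
\[
|g_l(\hat a_l)-i_l|\le\Xi:=1+(\omega/24)^{4n}.
\]
Moreover, $\|\Xi\|_6\le2$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:order} to $(\A_{M_l},\rho_l)$. Put $B=960^{4n}\le e^{28n}$ and $m_l=\lceil M'/B\rceil$. Let $f_l(i)=\xi_{Bi}$. Let $g_l(\hat a)=\lfloor t'/B\rfloor$, where $\xi_{t'}$ is a point of the list nearest to $\hat a$.

The triangle inequality gives $\rho_l(\xi_{Bi_l},\xi_{t'})\le4\omega$. Hence $|t'-Bi_l|\le(40\omega)^{4n}$, which proves the first assertion. For the second, use $x\le e^{x-1}$ and $\E e^{|W_s|}\le2\sqrt e$ to get
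\[
\E(\omega/24)^{24n}\le e^{-24n}\,\E e^{n\omega}\le e^{-23n}(2\sqrt e)^p\le1 .\qedhere
\]
\end{proof}

\section{Link Schemes for Fusion and Broadcast Teams}\label{sec:construct}
Throughout this section we fix $P$ and $R\in\mathcal R(P)$, and we write $U_j=\sqrt{P_j}\,v_j$, so that $Y=Gv+W$. We set
\begin{equation}\label{eq:M}
M_l=\max\{1,\lfloor4^{-n}e^{R_l}\rfloor\}.
\end{equation}
Since $n\ge3$, we have $e^{R_l-2n}\le M_l\le e^{R_l}$. If $(\Lambda,S)$ is a cut and $M_l>1$ for some $l\in\Lambda$, then
\begin{equation}\label{eq:Mcut}
\prod_{l\in\Lambda}M_l\le4^{-n}e^{C_P(\Lambda,S)} .
\end{equation}

\subsection{Auxiliary Results}
Cut values enter the construction through a volume estimate.

\begin{lemma}\label{lem:vol}
For every cut and every $r>0$,
\[
\vol\{x\in\R^\Omega:\ |x|_\infty\le r,\ |G_{S\Omega}x|_\infty\le r\}\le(2r)^{\#\Omega}\,2^{n/2}\,e^{-C_P(\Lambda,S)} .
\]
\end{lemma}

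\begin{proof}
Stack the identity matrix on top of $G_{S\Omega}$. By the Cauchy--Binet formula, the squares of the maximal minors of this matrix sum to $e^{2C_P(\Lambda,S)}$. There are at most $2^n$ such minors, so one of them has absolute value at least $2^{-n/2}e^{C_P(\Lambda,S)}$. Keep only the constraints given by its rows.
\end{proof}

The pseudometrics come from the next lemma. Its conclusion does not depend on the size of the coefficients of $\Phi$, and this is why the gains do not appear in our constants.

\begin{lemma}\label{lem:growth}
Let $\Gamma$ and $\mathcal G$ be abelian groups. Let $\Phi:\Gamma\to\R^n$ and $\pi:\Gamma\to\mathcal G$ be homomorphisms, with $\pi$ onto. Suppose that $|\Phi\tau|_\infty<\frac12$ implies $\pi\tau=0$. Then
\[
\rho(g,g')=\inf\{|\Phi\tau|_1/n:\ \pi\tau=g-g'\}
\]
is a pseudometric of growth $n$ on $\mathcal G$.
\end{lemma}

\begin{proof}
It is clear that $\rho$ is a translation-invariant pseudometric. Tile $\R^n$ by half-open cubes of side $\frac12$. If $\Phi\tau$ and $\Phi\tau'$ lie in the same cube, then $\pi\tau=\pi\tau'$.

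Let $r'>r\ge1$. The cubes that meet $\{|x|_1\le nr'\}$ lie in $\{|x|_1\le\frac32nr'\}$, whose volume is $(3nr')^n/n!\le(3er')^n$. There are therefore at most $(6er')^n$ of them. This number bounds the size of a ball of radius $r$. Let $r'\downarrow r$ and note that $6e<17$.
\end{proof}

\subsection{Fusion Teams}
Let $E$ be the common value of the sets $E_l$. For each $j$ we shall choose vectors $\alpha_j\in\R^L$ and $\theta_j\in\R^p$, supported on $A_j$ and $S_j$ respectively. For $\tau=(a,q,z)\in\Z^L\times\Z^p\times\Z^N$ define
\begin{equation}\label{eq:PhiF}
v_j(\tau)=\alpha_j\cdot a+\theta_j\cdot q-z_j,\qquad
\Phi\tau=\big((a_l/M_l)_{l\in[L]},\ v(\tau),\ q-Gv(\tau)\big)\in\R^n .
\end{equation}
The map $\Phi$ is the restriction to $\Z^n$ of an invertible linear map.

\begin{lemma}\label{lem:pack}
The vectors $\alpha_j,\theta_j$ can be chosen so that every $\tau=(a,q,z)\in\Z^n$ with $q_E=0$ and $|\Phi\tau|_\infty<\frac12$ has $a=0$.
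\end{lemma}
\begin{proof}
See Appendix \ref{app:pack}.
\end{proof}

\begin{theorem}\label{thm:fusion}
A fusion team has a link scheme with powers $P$ and sizes \eqref{eq:M}.
\end{theorem}

\begin{proof}
Choose the vectors as in Lemma \ref{lem:pack}. Put $q=\rnd Y$, and let Agent $j$ use
\[
v_j=\frc{\alpha_j\cdot a+\theta_j\cdot q}.
\]
This depends only on $(a_{A_j},Y_{S_j})$. Let $z_j=\rnd{\alpha_j\cdot a+\theta_j\cdot q}$ and $\tau=(a,q,z)$. Then $v=v(\tau)$ and $q-Gv=W-\frc Y$. Hence
\[
|\Phi\tau|_1\le n+|W|_1=n\omega .
\]
The estimators know $q_E$. Among all $\hat\tau=(\hat a,\hat q,\hat z)\in\Z^n$ with $\hat q_E=q_E$ and $\hat a\in\prod_l\A_{M_l}$, they choose one that minimizes $|\Phi\hat\tau|_1$. A minimizer exists because $\Phi\Z^n$ is a lattice. Since $\tau$ is a candidate, $|\Phi(\tau-\hat\tau)|_1\le2n\omega$.

Apply Lemma \ref{lem:growth} with $\Gamma=\{(a,q,z)\in\Z^n:q_E=0\}$, $\mathcal G=\Z$ and $\pi(a,q,z)=a_l$. Restrict the resulting pseudometric $\rho_l$ to $\A_{M_l}$. As $\tau-\hat\tau\in\Gamma$, we obtain $\rho_l(a_l,\hat a_l)\le2\omega$.
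\end{proof}

\subsection{Broadcast Teams}
Call the agents in $\mathcal I=\{j:A_j=[L]\}$ \emph{informed}, and call the others \emph{relays}. The estimators can no longer decode jointly. Instead, the informed agents aim at all of them at once. We shall choose $\theta_j\in\R^p$ supported on $S_j$ for each relay $j$, and $\beta_l\in\R^p$ supported on $E_l$ for each $l$. Define the group
\[
\Gamma_0=\{(b,q,v)\in\Z^L\times\Z^p\times\R^N:\ v_j-\theta_j\cdot q\in\Z\text{ for every relay }j\}
\]
and the homomorphism
\begin{equation}\label{eq:PhiB}
\Phi(b,q,v)=\big((b_l-M_l\,\beta_l\cdot q)_{l\in[L]},\ v,\ q-Gv\big)\in\R^n .
\end{equation}

\begin{lemma}\label{lem:cover}
The vectors $\theta_j,\beta_l$ can be chosen so that the following holds. For every $a\in\prod_l\A_{M_l}$ there is $\tau^a=(b^a,q^a,v^a)\in\Gamma_0$ with $|\Phi\tau^a|_\infty\le1$ and $b_l^a\equiv a_l\pmod{M_l}$ for all $l$.
\end{lemma}
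\begin{proof}
See Appendix \ref{app:cover}.
\end{proof}

The point $\tau^a$ need not describe an actual run of the network, even without noise. It is enough that the actual run is close to it after $\Phi$ is applied.

\begin{theorem}\label{thm:broadcast}
A broadcast team has a link scheme with powers $P$ and sizes \eqref{eq:M}.
\end{theorem}

\begin{proof}
Choose the vectors as in Lemma \ref{lem:cover}, and put $q=\rnd Y$. An informed agent uses $v_j=v_j^a\in[-1,1]$. A relay uses $v_j=\frc{\theta_j\cdot q}$. Estimator $l$ computes $b_l=\rnd{M_l\,\beta_l\cdot q}$ and outputs $\hat a_l=b_l\bmod M_l$.

Let $\Gamma$ be the subgroup of $\Gamma_0$ on which $v_{\mathcal I}=0$. The actual run $\tau=(b,q,v)$ satisfies $\tau-\tau^a\in\Gamma$ and
\begin{equation}\label{eq:near}
|\Phi(\tau-\tau^a)|_1\le\tfrac32n+|W|_1\le2n\omega .
\end{equation}

We claim that an element $(b',q',v')\in\Gamma$ with $|\Phi(b',q',v')|_\infty<\frac12$ is zero. Suppose that $j$ is a relay and $v_i'=0$ for all $i<j$. For $s\in S_j$, Assumption \ref{as:seq} gives $(Gv')_s=0$, so the integer $q_s'$ vanishes. Then $v_j'$ is an integer, and it vanishes too. By induction $v'=0$. It follows that $q'=0$ and $b'=0$.

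Lemma \ref{lem:growth} therefore applies with $\mathcal G=\Z/M_l\Z$ and $\pi(b',q',v')=b_l'\bmod M_l$. By \eqref{eq:near}, the resulting pseudometric satisfies $\rho_l(a_l,\hat a_l)\le2\omega$.
\end{proof}

\section{The Optimal Cost}\label{sec:main}
We can now prove the main result. Let $c_0=10^{11}$.

\begin{theorem}\label{thm:main}
Consider a fusion team or a broadcast team satisfying Assumption \ref{as:seq}.
\begin{enumerate}
\item For every $P$ and every $R\in\mathcal R(P)$, there is a deterministic single-copy profile such that $U_j^2\le P_j$ surely for all $j$, and
\[
\E|X_l-\hat X_l|^2\le c_0\,D_l(R_l-31n),\qquad l\in[L].
\]
\item Suppose that, for some $T$, a profile of the $T$-copy team has finite average powers $P_j$ and distortions $d_l$. Then some single-copy profile has $U_j^2\le P_j$ surely and distortions at most $c_0e^{63n}d_l$.
\item For all $T\ge1$,
\[
e^{-N}V\le J_T^*\le J_1^*\le c_0\,e^{62n}\,V .
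\]
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:fusion} or Theorem \ref{thm:broadcast} gives a link scheme with $M_l\ge e^{R_l-2n}$. Proposition \ref{prop:index} gives integers $m_l\ge e^{R_l-31n}$ and maps $f_l,g_l$. Let $\phi_l,\psi_l,Z_l$ be given by Lemma \ref{lem:source} for $X_l$ and $m_l$.

Every agent who sees $X_l$ computes $a_l=f_l(\phi_l(X_l))$. The agents run the link scheme, and estimator $l$ outputs $\hat X_l=\psi_l(g_l(\hat a_l))$. Then
\[
|X_l-\hat X_l|\le Z_l(X_l)\,(1+\Xi)^3 .
\]
The variable $\Xi$ depends only on $W$, so it is independent of $X_l$. Therefore
\[
\E|X_l-\hat X_l|^2\le3^6c_1D_l(\log m_l)\le c_0D_l(R_l-31n).
\]
This proves Part 1. Part 2 follows from Part 1, Theorem \ref{thm:lower} and \eqref{eq:shift}. For the upper bound in Part 3, apply Part 1 and \eqref{eq:shift} to a minimizer of \eqref{eq:V}. The lower bound is Theorem \ref{thm:lower}.
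\end{proof}

The rate loss $31n$ in Part 1 cannot be replaced by $o(n)$, whatever the value of $c_0$. The proof is a classical two-point argument; compare \cite{zivzakai}. It concerns the power-constrained problem, and we do not claim that the factor in Part 3 has the best order.

\begin{proposition}\label{prop:sharp}
Let one standard Gaussian scalar $X$ be seen by $k$ agents, who have no other data. Let $H=I_k$, and let the estimator see all of $Y$. Thus $n=2k+1$, and $R=\frac k2\log2$ belongs to $\mathcal R(1,\dots,1)$. For all large $k$, every single-copy profile with $\E|U|^2\le k$ has distortion at least $e^{n/25}D(R)$.
\end{proposition}

\begin{proof}
Write $U=\gamma(X)$. By Markov's inequality, the set $F=\{x:|\gamma(x)|^2\le1.2k\}$ has probability at least $1/6$. Let $Q$ be the standard Gaussian tail function, and let $\varepsilon(x)=\E[(X-\hat X)^2\mid X=x]$.

For $x,x'\in F$, the minimum of the two conditional densities of $Y$ has integral
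\[
2Q\big(|\gamma(x)-\gamma(x')|/2\big)\ge2Q(\sqrt{1.2k}).
\]
Hence $\varepsilon(x)+\varepsilon(x')\ge(x-x')^2Q(\sqrt{1.2k})$. Integrating over $F\times F$ gives
\[
\E(X-\hat X)^2\ge\tfrac1{36}\,\mathrm{Var}(X\mid X\in F)\,Q(\sqrt{1.2k}).
\]
The conditional density of $X$ is at most $6/\sqrt{2\pi}$, so the variance is bounded below by an absolute constant. The distortion is thus at least $e^{-0.6k-O(\log k)}$. Since $D(R)=e^{-k\log2}$ and $\log2>0.69$, the claim follows.
\end{proof}

\section{Examples}\label{sec:examples}
We specialize to two families of teams for which \cite{gybl} proves that an optimal solution exists.

\subsection{The Gaussian Test Channel with Mismatched Dimensions}
Let $X$ be a standard Gaussian vector in $\R^m$. It is sent over $k$ parallel unit-noise channels with total power at most $k\,\mathsf{snr}$. Let $d^*$ be the least distortion of a single-copy code. Here $D(R)=me^{-2R/m}$ for $R\ge0$, and $n=2k+1$. Shannon's bound and Part 1 of Theorem \ref{thm:main} give
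\[
1\;\le\;\frac{d^*}{m\,(1+\mathsf{snr})^{-k/m}}\;\le\;c_0\,e^{62(2k+1)/m}\qquad\text{for all }\mathsf{snr}\ge0 .
\]
No logarithm of the signal-to-noise ratio is lost. By contrast, linear strategies have distortion of order at least $1/\mathsf{snr}$ as $\mathsf{snr}\to\infty$, and their distortion does not tend to zero if $k<m$.

\subsection{Multidimensional Test and Relay Channels}
Consider a chain of $h\ge1$ hops
\[
Y^i=H^iU^i+W^i,\qquad i\in[h],
\]
with vectors of arbitrary dimensions and independent standard Gaussian noises. The action $U^1$ is a function of a Gaussian source $X$, the action $U^{i+1}$ is a function of $Y^i$, and $\hat X$ is a function of $Y^h$. The case $h=1$ is the general multidimensional test channel. Let $C_i(\bar P)$ be the Shannon capacity of hop $i$ at total power $\bar P$, and put
\[
V_0=\min_{\bar P_1,\dots,\bar P_h\ge0}\Big\{\sum_i\bar P_i+D\big(\min_iC_i(\bar P_i)\big)\Big\}.
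\]
The data processing inequality gives $J_1^*\ge V_0$. Because our rate loss is linear in the dimension, a constant factor in power pays for it.

\begin{theorem}\label{thm:relay}
There is an absolute constant $K$ with the following property. For every such chain and all $\bar P_1,\dots,\bar P_h\ge0$, some single-copy profile satisfies $|U^i|^2\le K\bar P_i$ surely for all $i$, and
\[
\E|X-\hat X|^2\le Kh^2\,D\big(\min_iC_i(\bar P_i)\big).
\]
Consequently $V_0\le J_1^*\le Kh^2V_0$, whatever the dimensions, gains and source covariance.
\end{theorem}

\begin{proof}
We take $K=2e^{188}$.

\emph{Step 1: (One hop)} Fix a hop and omit its index. We show that, with power at most $K\bar P$, it carries at least $e^{C-1/2}$ indices with an error bounded by a function $\Xi$ of its noise, where $\|\Xi\|_6\le2$.

After orthogonal changes of coordinates, the hop consists of parallel channels with non-zero gains $\eta_j$. Let $P_j$ be a capacity-achieving allocation, and put $x_j=\eta_j^2P_j$, so that $C=\frac12\sum_j\log(1+x_j)$. Call a channel \emph{weak} if $x_j<1$, and let $\zeta$ be the sum of $x_j$ over the weak channels. Give signal-to-noise ratio $1$ to the $\lfloor\zeta\rfloor$ weak channels with the largest $|\eta_j|$, and discard the other weak channels. This does not increase the total power. Indeed, it minimizes $\sum_jy_j/\eta_j^2$ over $y_j\in[0,1]$ with $\sum_jy_j\ge\lfloor\zeta\rfloor$, where the sums run over the weak channels.

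Let $k$ be the number of channels that remain. If $k=0$, then $C\le\zeta/2<1/2$, and one index suffices. Otherwise multiply all powers by $K$. For $x\ge1$ we have $1+Kx\ge\frac K2(1+x)$. The weak channels originally contributed at most $\zeta/2\le k$ to $C$. The new cut value is therefore at least
\[
C-k+\tfrac k2\log(K/2)=C+93k .
\]
The remaining channels form a fusion team with $n=2k+1\le3k$. By Theorem \ref{thm:fusion} and Proposition \ref{prop:index}, they carry at least $e^{C+93k-31n}\ge e^C$ indices, with the stated error.

\emph{Step 2: (Concatenation)} Let $R=\min_iC_i(\bar P_i)$, and let $m\ge e^{R-1/2}$ be the least number of indices carried by a hop. Each receiver truncates its estimate to $\A_m$, which does not increase the error, and each relay sends the result on. The total error is at most $\sum_i\Xi_i$.

The encoder uses only multiples of $h$, and the estimator divides the received index by $h$ and rounds down. This delivers $\lceil m/h\rceil$ indices with error at most $1+h^{-1}\sum_i\Xi_i$. That bound is independent of $X$ and has $L^6$ norm at most $3$. By Lemma \ref{lem:source} and \eqref{eq:shift}, the distortion is at most
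\[
4^6c_1\,D(R-\tfrac12-\log h)\le4^6e\,c_1h^2D(R)\le Kh^2D(R).\qedhere
\]
\end{proof}

\begin{remark}
In the relay channel of \cite{gybl}, the encoder sees a noisy Gaussian measurement of the source. The theorem applies with $X$ replaced by its conditional mean. The variance of the residual is then added to both $J_1^*$ and $V_0$.
\end{remark}

\section{Conclusion}\label{sec:conc}
For fusion and broadcast teams with independent Gaussian sources and the cost \eqref{eq:J}, a convex program determines the optimal cost within a factor that depends only on the size of the team. The relays in the construction need only round their observations and apply a linear map modulo one. For the multidimensional Gaussian test channel the factor is an absolute constant.

The results describe the order of the optimal cost and do not yield practical designs. The constants are large, the coefficients are found by a probabilistic argument, and we make no claim about the complexity of encoding or decoding. The best constant for the test channel remains to be found. So does a description of the cost when sources are correlated, when they enter the observations directly, or when the cost couples the actions. In the last case a new term is needed: in Witsenhausen's problem, the single-copy cost can exceed the many-copy cost by an unbounded factor \cite{gps}.

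\appendix

\section{Proof of Lemma \ref{lem:order}}\label{app:order}
\emph{Step 1: (One scale)} Let $r\ge2$, and let $\mathcal C$ be a subset of the space. We find a subset of $\mathcal C$ with at least $e^{-n/r}\#\mathcal C$ points that is a union of clusters. Each cluster has at most $(5r)^{4n}$ points, and distinct clusters are more than $r$ apart.

Start with the remainder $\mathcal C'=\mathcal C$, and pick $a\in\mathcal C'$. Let $\nu_i$ be the number of points of $\mathcal C'$ within distance $ir$ of $a$. Let $i\ge1$ be the least integer with $\nu_{i+1}\le e^{n/r}\nu_i$. Then
\[
e^{n(i-1)/r}\le\nu_i\le(17ir)^n .
\]
Since $\log x\le\sqrt x$, this gives $i\le1+r\sqrt{17ir}\le5r\sqrt{ir}$. Hence $i\le25r^3$ and
\[
\nu_i\le(425r^4)^n\le(5r)^{4n}.
\]
Declare the $\nu_i$ points within distance $ir$ to be a cluster. Remove from $\mathcal C'$ all $\nu_{i+1}$ points within distance $(i+1)r$. The points that remain are more than $r$ away from the cluster. Repeat until $\mathcal C'$ is empty. Each round keeps a fraction at least $e^{-n/r}$ of the points that it removes.

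\emph{Step 2: (All scales)} Let $\mathcal C_0$ be the whole space. For $\ell\ge1$, obtain $\mathcal C_\ell$ from $\mathcal C_{\ell-1}$ by Step 1 with $r=2^\ell$. These finite sets decrease, so they are eventually equal to a set $\mathcal C_\infty$. Since $\sum_{\ell\ge1}2^{-\ell}=1$, we have $\#\mathcal C_\infty\ge e^{-n}M$.

Let $\mathcal P_\ell$ be the partition of $\mathcal C_\infty$ into the connected components of the graph that joins points at distance at most $2^\ell$. Each part lies in one cluster of stage $\ell$, so it has at most $(5\cdot2^\ell)^{4n}$ points. Also, $\mathcal P_\ell$ refines $\mathcal P_{\ell+1}$. We can therefore number the points of $\mathcal C_\infty$ so that every part of every $\mathcal P_\ell$ is an interval of consecutive numbers.

Given $r\ge1$, choose $\ell\ge1$ with $r\le2^\ell\le2r$. Two points at distance at most $r$ lie in the same part of $\mathcal P_\ell$. Their numbers differ by at most $(10r)^{4n}$.\qed

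\section{Proof of Lemma \ref{lem:source}}\label{app:source}
Use coordinates in which the covariance is diagonal, with entries $\sigma_1^2\ge\sigma_2^2\ge\cdots$. Choose $\lambda\in(0,\sigma_1]$ with $\prod_i\max\{1,\sigma_i/\lambda\}=m$. Let $k\ge1$ be the number of indices with $\sigma_i\ge\lambda$. Write $x=(x',x'')$ with $x'\in\R^k$, and put $\epsilon=\lambda\sqrt k$. Reverse water-filling \cite{cover} gives
\[
D(\log m)=\epsilon^2+\E|X''|^2 .
\]
All reproduction points will lie in $\R^k\times\{0\}$. Let
\[
\mathcal E=\Big\{x'\in\R^k:\ \sum_{i\le k}x_i^2/\sigma_i^2\le k\Big\}.
\]

\emph{Step 1: (A walk through a net)} Let $u\ge1$, and let $k'$ be the number of indices with $\sigma_i\ge3u\lambda$. Let $\mathcal E'\subset\mathcal E$ be the projection of $\mathcal E$ onto the first $k'$ coordinates. Every point of $\mathcal E$ is within $3u\epsilon$ of its projection, and $\mathcal E'$ contains the $k'$-dimensional ball of radius $3u\epsilon$ about $0$.

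Take a maximal subset of $\mathcal E'$ that contains $0$ and whose points are more than $3u\epsilon$ apart. Let $\nu$ be its size. Every point of $\mathcal E$ is within $6u\epsilon$ of this net. If $k'=0$, then $\nu=1$. Otherwise the balls of radius $\frac32u\epsilon$ about the net points are disjoint and lie in $\frac32\mathcal E'$. Comparing volumes gives
\[
\nu\le\prod_{i\le k'}\frac{\sigma_i}{u\lambda}\le\frac mu .
\]
Since $\mathcal E$ is connected, so is the graph that joins net points at distance at most $12u\epsilon$. Going around a spanning tree gives a list of $2\nu-1$ points. It starts and ends at $0$, includes the whole net, and has steps of length at most $12u\epsilon$.

\emph{Step 2: (The codebook)} Let $b=\lfloor\log_2m\rfloor$. Divide $\A_m$ into consecutive blocks numbered $0,\dots,b$. For $s<b$, block $s$ has length $2^{b-s-1}$. Block $b$ consists of the remaining indices, and it is non-empty. Put $\psi=0$ on block $b$.

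For $s<b$, take the list of Step 1 with $u=2^{s+3}$. Its length is at most $2^{b-s-1}$, because $m<2^{b+1}$. Multiply it by $2^s$ and pad it with zeros to define $\psi$ on block $s$. The steps within this block have length at most $96\cdot4^s\epsilon$. Every point of $2^s\mathcal E$ is within $48\cdot4^s\epsilon$ of a point of the block. The steps between blocks have length zero.

\emph{Step 3: (The encoder)} Let $s=s(x)$ be the least integer $s\ge0$ with $x'\in2^s\mathcal E$. If $s<b$, let $\phi(x)$ be the first index in block $s$ whose point is nearest to $x'$. If $s\ge b$, let $\phi(x)=m-1$. In the second case,
\[
|x'|\le2^s\sigma_1\sqrt k\le2^sm\epsilon\le2\cdot4^s\epsilon .
\]
In both cases, $|x'-\psi(\phi(x))|\le48\cdot4^s\epsilon$.

\emph{Step 4: (Index errors)} Let $\Delta=|t-\phi(x)|\ge1$. Let $s'$ be the largest block number among the indices from $\phi(x)$ to $t$. We claim that $2^{s'}\le2^{s+2}\Delta$. This is clear if $s'\le s+1$. Otherwise $s+2\le s'\le b$, and all of block $s+1$ lies between the two indices. Then $\Delta\ge2^{b-s-2}$, and the claim follows.

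Each of the $\Delta$ steps from $\phi(x)$ to $t$ thus has length at most $1536\cdot4^s\Delta^2\epsilon$. The required inequality holds with
\[
Z(x)=|x''|+1536\cdot4^{s(x)}\epsilon .
\]
Finally, let $\chi=k^{-1}\sum_{i\le k}X_i^2/\sigma_i^2$, where $X_i$ is here the $i$th coordinate of $X$. Then $4^{s(X)}\le\max\{1,4\chi\}$ and $\E\chi^2\le3$, so $\E16^{s(X)}\le49$. Hence $\|Z(X)\|_2\le(\E|X''|^2)^{1/2}+10752\,\epsilon$. By the Cauchy--Schwarz inequality,
\[
\E Z(X)^2\le(1+10752^2)\,D(\log m)\le c_1D(\log m).
\]
\qed

\section{Proof of Lemma \ref{lem:pack}}\label{app:pack}
Choose the entries of $\alpha_j$ on $A_j$, and of $\theta_j$ on $S_j$, independently and uniformly in $[0,1]$. Call $\tau=(a,q,z)\in\Z^n$ \emph{bad} if $a\ne0$, $q_E=0$ and $|\Phi\tau|_\infty<\frac12$, with $\Phi$ as in \eqref{eq:PhiF}. We show that the expected number of bad vectors is less than $1$.

To a bad vector we attach the cut
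\[
\Lambda=\{l:a_l\ne0\},\qquad S=\{s:q_s=0\}.
\]
Since $|a_l|<M_l/2$, we have $M_l>1$ for $l\in\Lambda$, so \eqref{eq:Mcut} applies. For a given $\Lambda$ there are at most $\prod_{l\in\Lambda}M_l$ possible vectors $a$.

Fix $(a,q)$ with cut $(\Lambda,S)$. The condition $|v_j(\tau)|<\frac12$ determines $z_j$ and forces
\[
v_j(\tau)=\frc{\alpha_j\cdot a+\theta_j\cdot q}.
\]
For $j\notin\Omega$ this is zero. For $j\in\Omega$ the integer vector $(a_{A_j},q_{S_j})$ is non-zero. Hence the variables $v_j(\tau)$, $j\in\Omega$, are independent and uniform on $[-\frac12,\frac12)$. The probability that $(a,q)$ extends to a bad vector is therefore at most the volume of
\[
\{x\in\R^\Omega:\ |x|_\infty<\tfrac12,\ |q-G_{[p]\Omega}\,x|_\infty<\tfrac12\}.
\]
For different $q$ with zero set $S$, these sets are disjoint. They all lie in the set of Lemma \ref{lem:vol} with $r=\frac12$. So the expected number of bad vectors with cut $(\Lambda,S)$ is at most
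\[
2^{n/2}e^{-C_P(\Lambda,S)}\prod_{l\in\Lambda}M_l\le2^{n/2}4^{-n}.
\]
There are at most $2^n$ cuts, so the total is at most $2^{-n/2}<1$.\qed

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
Choose the entries of $\theta_j$ on $S_j$, and of $\beta_l$ on $E_l$, independently and uniformly in $[0,1]$. For $x\in[-\frac12,\frac12)^{\mathcal I}$ define the noiseless run $(q(x),v(x))$ by
\[
v_j=x_j\quad(j\in\mathcal I),\qquad v_j=\frc{\theta_j\cdot q}\quad(j\notin\mathcal I),\qquad q=\rnd{Gv}.
\]
It is well defined by Assumption \ref{as:seq}. Let $\kappa_l$ be $M_l$ times the indicator function of the arc $[-1/(2M_l),1/(2M_l)]\subset\T$. Then
\[
F(t)=\int\prod_{l=1}^L\kappa_l\big(t_l-\beta_l\cdot q(x)\big)\,dx
\]
is a probability density on $\T^L$. We first show that $\E\int F^2<2$.

\emph{Step 1: (Averaging over the estimators)} Let $x,x'$ be independent uniform inputs, independent of the coefficients, with runs $(q,v)$ and $(q',v')$. Let
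\[
\mathbf S=\{s:q_s=q'_s\},\qquad\Lambda(S)=\{l:E_l\subset S\}.
\]
Condition on $x,x'$ and the vectors $\theta_j$. The variables
\[
\int_\T\kappa_l(t-\beta_l\cdot q)\,\kappa_l(t-\beta_l\cdot q')\,dt,\qquad l\in[L],
\]
are then independent. The $l$th variable equals $M_l$ if $l\in\Lambda(\mathbf S)$. Otherwise $\beta_l\cdot(q-q')$ is uniform modulo $1$, and the variable has mean $1$. Hence
\begin{equation}\label{eq:F2}
\E\int F^2=\sum_{S\subset[p]}\Prob(\mathbf S=S)\prod_{l\in\Lambda(S)}M_l .
\end{equation}
The terms in which the product equals $1$ contribute at most $1$ in total.

\emph{Step 2: (Averaging over the relays)} Fix $S$ for which the product exceeds $1$. Then $(\Lambda(S),S)$ is a cut, with $\Omega=\mathcal I\cup\{j:S_j\not\subset S\}$. Let $y=v-v'$. On the event $\{\mathbf S=S\}$ we have
\[
y_j=0\quad(j\notin\Omega),\qquad|y_\Omega|_\infty\le1,\qquad|G_{S\Omega}\,y_\Omega|_\infty\le1 .
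\]
Reveal the random choices in the order of the agents: $(x_j,x_j')$ for an informed agent, and $\theta_j$ for a relay. For an informed agent, the conditional density of $y_j$ is at most $1$. For a relay, $q_{S_j}$ and $q'_{S_j}$ are known before step $j$. If they differ, then $y_j\equiv\theta_j\cdot(q-q')$ is conditionally uniform modulo $1$, so the conditional law of $y_j$ is again bounded by Lebesgue measure.

On $\{\mathbf S=S\}$ these two vectors differ for every relay in $\Omega$. Successive conditioning therefore gives
\[
\Prob(\mathbf S=S,\ y_\Omega\in B)\le\vol(B)
\]
for every Borel set $B\subset\R^\Omega$. By Lemma \ref{lem:vol} with $r=1$ and by \eqref{eq:Mcut}, the term of $S$ in \eqref{eq:F2} is at most $2^N2^{n/2}4^{-n}$. Summing over $S$ yields
\[
\E\int F^2\le1+2^{p+N}2^{n/2}4^{-n}<2 .
\]

\emph{Step 3: (Differences of runs)} Fix coefficients for which $\int F^2<2$. By the Cauchy--Schwarz inequality, $\{F>0\}$ has measure greater than $\frac12$. It therefore meets each of its translates, so every point of $\T^L$ is a difference of two of its points.

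Apply this to the point $(a_l/M_l)_{l\in[L]}$. We obtain inputs $x,x'$ and integers $z_l$ such that
\[
\big|\beta_l\cdot(q(x)-q(x'))-a_l/M_l-z_l\big|\le1/M_l,\qquad l\in[L].
\]
Put $q^a=q(x)-q(x')$, $v^a=v(x)-v(x')$ and $b_l^a=a_l+M_lz_l$. Then $\tau^a=(b^a,q^a,v^a)$ belongs to $\Gamma_0$. Each run satisfies $|v|_\infty\le\frac12$ and $|q-Gv|_\infty\le\frac12$. Hence $|\Phi\tau^a|_\infty\le1$, with $\Phi$ as in \eqref{eq:PhiB}.\qed

\end{document}
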